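# A Short Proof of Max Flow Min Cut in Submodular Higher Order MRF-MAP Labeling Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Approximate Cuts (AC) algorithm of Arora, Banerjee, Kalra and Maheshwari [1] treats 2-label MRF-MAP inference as a flow problem on clique gadgets. Their theorem says that, for submodular potentials normalized as in the first step of AC, max flow equals min cut. We give a short, self-contained proof for all clique sizes. Each flow value is chosen once, and one submodular inequality shows that the choice is possible. The proof uses no augmenting paths, residual graphs, compactness or linear programming duality, and it gives an integral flow for integral data.

The same paper claims that AC's labels are weakly persistent for arbitrary potentials. We show that this fails on a single clique of size 3. We prove it under the hypothesis that the final clique slacks have nonnegative submodular extensions, which covers all submodular and all pairwise potentials.

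## 1. Introduction

Proofs of max flow min cut for a sum of submodular clique potentials are mainly of two kinds. Those of the first kind analyze augmenting paths. Generic Cuts [2] works in this framework, and [1] refers to it for the proof of its Theorem 5.3. The shortest proof of this kind known to us is Kolmogorov's [10, Propositions 3 and 4]. It takes a maximum flow, defines exchange capacities and a residual graph, and argues that any residual path would improve the flow. It then writes the reachable part of each clique as a union of intersections of tight sets.

Proofs of the second kind rely on a general duality theory. Cooper [3] showed that a closely related linear program is exact. The equality also follows from submodular flows [5, 10], or from convex duality and the Lovász extension [8, 14].

We construct the optimal flow directly. Every term of the energy receives private copies of its variables, tied to the originals by equations. The equations are then replaced by multipliers, one at a time. Submodularity says precisely that the interval of admissible values for the next multiplier is nonempty, and the multipliers turn out to be the flow. The construction consists of Lemma 5.2 and the proof of Theorem 5.3, and it invokes no outside result. It is an existence proof, and we make no claim about running time.

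The ingredients have precedents. Copying variables is the device of dual decomposition [13]. Choosing a number between a maximum and a minimum is the extension step of the Hahn–Banach theorem. A discrete form of that step occurs in the inductive proof of Frank's separation theorem [6, 14], and Lovász [15, Theorem 5.1] derives separation from Hahn–Banach itself. Frank's theorem concerns two functions, and its induction removes an element of the ground set. Here any number of terms is handled together, and a step only adds a linear function. Our contribution is this route to the flow theorem, which we have not found in the literature.

Theorem 5.3 is the only numbered theorem of [1], but that paper also claims weak persistence for non-submodular potentials, in the spirit of roof duality [7] and its generalizations [9, 11, 16]. This second claim cannot be proved at its stated strength, because it is false. We give a counterexample and a short proof of a corrected statement.

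Section 2 sets up the energy and the dual constraints. Sections 3 and 4 describe the gadget and the flow graph. Section 5 proves the theorem, and Section 6 deals with weak persistence.

## 2. Primal Dual Framework

Let $\mathcal P$ be a finite set of pixels and $\mathcal C$ a finite family of cliques. A labeling $x\in\{a,b\}^{\mathcal P}$ has energy

$$E(x)=\sum_{p\in\mathcal P}D_p(x_p)+\sum_{c\in\mathcal C}W_c(x_c),$$

where all potentials are real valued. We identify $a$ with $1$ and $b$ with $0$, and write $\bar l$ for the label other than $l$. A function $F$ on 0-1 vectors is *submodular* if

$$F(z)+F(z')\ge F(z\wedge z')+F(z\vee z')\quad\text{for all }z,z'.$$

Sums of submodular and linear functions are submodular.

After subtracting constants, we assume throughout that $\min\{D_p(a),D_p(b)\}=0$ and $W_c\ge0$. A clique potential is *normalized* if it also vanishes on both uniform labelings.

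Before building its graph, AC normalizes submodular potentials [1, Section 4]. For completeness we recall why this is possible, using Edmonds' greedy vector [4]. Number the pixels of $c$ from $1$ to $k$. Let $\chi^i$ have ones in the first $i$ positions only, and put $w_i=W_c(\chi^i)-W_c(\chi^{i-1})$. If $x_i=1$, submodularity gives $W_c(x\wedge\chi^i)-W_c(x\wedge\chi^{i-1})\ge w_i$. Summing over $i$ yields

$$W_c(x)\ge W_c(0)+\sum_iw_ix_i,$$

with equality at both uniform labelings. Moving the right side into the unary potentials normalizes $W_c$.

There is a dual variable $V_{c,p,l}$ for every clique $c$, pixel $p\in c$ and label $l$. Each labeling $x_c$ of $c$ imposes a *dual feasibility constraint* (DFC)

$$R_c(x_c):=W_c(x_c)-\sum_{p\in c}V_{c,p,x_p}\ \ge\ 0. \tag{1}$$

We call $R_c(x_c)$ the *slack*, and call $x_c$ *tight* if its slack is zero.

## 3. The Gadget Framework

The graph of [1] has a source $s$, a sink $t$, and two *pixel nodes* $p_a,p_b$ for every pixel. The gadget of a clique $c$ has four auxiliary nodes $m_a,n_a,m_b,n_b$ of its own. For each label $l$ and each $p\in c$, it has the edges

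$$n_l\to p_l,\qquad p_l\to m_l,\qquad m_l\to n_l,\qquad m_{\bar l}\to m_l,\qquad s\to m_l .$$

Edge values $f$ determine the dual variables by

$$V_{c,p,l}=f(n_l,p_l)-f(p_l,m_l).$$

The capacity constraints of the gadget are the DFCs (1), together with

$$f(s,m_l)+f(m_{\bar l},m_l)\le W_c(l,\dots,l),\qquad l\in\{a,b\}. \tag{2}$$

## 4. Flow Graph Construction

If $D_p(l)>0$, pixel $p$ has two *terminal edges*, $s\to p_l$ and $p_{\bar l}\to t$. They share one capacity:

$$r_p(l):=D_p(l)-f(s,p_l)-f(p_{\bar l},t)\ \ge\ 0. \tag{3}$$

If $D_p(l)=0$, we put $r_p(l)=0$.

A *flow* is a nonnegative function $f$ on the edges that satisfies (1)–(3) and is conserved at every node other than $s$ and $t$. Its value $|f|$ is the total entering $t$.

A *cut* is a partition $(S,T)$ of the nodes with $s\in S$ and $t\in T$. A labeling $x$ defines the cut $\Gamma_x$ with $T=\{t\}\cup\{p_{x_p}:p\in\mathcal P\}$.

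Because edges share capacities, the capacity of a cut needs a convention, and [1] does not spell one out. Divide the edges into *parts*: one for each gadget, and one for the terminal edges of each pixel. Charge each part the supremum of the net flow from $S$ to $T$ that its own constraints permit. For a gadget these include conservation at its auxiliary nodes. The *capacity* of the cut is the sum of the charges. For an ordinary network, with single edges as parts, this is the usual definition.

Theorem 5.3 holds equally for any other convention under which cuts bound flows and $\Gamma_x$ has capacity at most $E(x)$, since its proof uses nothing else about capacities.

## 5. Theoretical Properties

**Lemma 5.1.** *No flow has value greater than the capacity of a cut. The capacity of $\Gamma_x$ is at most $E(x)$, and every flow $f$ satisfies*

$$E(x)=|f|+\sum_pr_p(x_p)+\sum_cR_c(x_c). \tag{4}$$

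*Proof.* By conservation, $|f|$ is the net flow across any cut, which gives the first claim.

Across $\Gamma_x$, the gadget of $c$ carries $\sum_{p\in c}V_{c,p,x_p}=W_c(x_c)-R_c(x_c)$. The terminal edges of $p$ both cross from $S$ to $T$ if $D_p(x_p)>0$, and otherwise neither crosses. In both cases they carry $D_p(x_p)-r_p(x_p)$ across the cut. Summing gives (4), and (1) and (3) give the bound on the capacity. ∎

**Lemma 5.2.** *Let $F$ be submodular on $\{0,1\}^N$, and let $Q$ be a set of index pairs. Suppose $F(z)\ge0$ whenever $z_i=z_j$ for all $(i,j)\in Q$. Then there are numbers $v_{ij}$, integers if $F$ is integer valued, such that*

$$F(z)+\sum_{(i,j)\in Q}v_{ij}(z_i-z_j)\ge0\qquad\text{for every }z\in\{0,1\}^N.$$

*Proof.* We use induction on $|Q|$, the empty case being trivial. Pick $(i,j)\in Q$, and let $L$ be the set of vectors satisfying the other equations. It is closed under $\wedge$ and $\vee$.

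Let $z,z'\in L$ have $(z_i,z_j)=(1,0)$ and $(z'_i,z'_j)=(0,1)$. Then $z\wedge z'$ and $z\vee z'$ satisfy all the equations, so

$$F(z)+F(z')\ge F(z\wedge z')+F(z\vee z')\ge0 .$$

Hence there is a number $v_{ij}$, an integer if $F$ is integer valued, with $-F(z)\le v_{ij}\le F(z')$ for all such $z$ and $z'$. The function $z\mapsto F(z)+v_{ij}(z_i-z_j)$ is submodular and nonnegative on all of $L$. Apply the induction hypothesis to it. ∎

**Theorem 5.3** ([1, Theorem 5.3]). *Let the clique potentials be submodular, of any sizes, and normalized as in the first step of AC. Then*

$$\text{max flow}=\text{min cut}=\min_xE(x).$$

*If all potentials are integer valued, some maximum flow is integral.*

*Proof.* Put $\mu=\min E\ge0$. By Lemma 5.1 it suffices to find a flow of value $\mu$. We use only the $a$-side of the graph, and write $p$ for $p_a$.

**Terms.** Give $s$ and $t$ variables $x_s$ and $x_t$. A *term* $e$ is either a clique or a terminal edge at an $a$-node. A terminal edge $e=(u\to w)$ whose bound in (3) is $\kappa$ gets the potential $W_e=\kappa(1-x_u)x_w$. All terms are now submodular, nonnegative, and zero on uniform labelings. Moreover,

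$$\sum_eW_e(x_e)\ge\mu(x_t-x_s)\qquad\text{for all }x\in\{0,1\}^{\mathcal P\cup\{s,t\}}.$$

Indeed, if $(x_s,x_t)=(0,1)$ the left side is the energy, and otherwise the right side is at most $0$.

**Multipliers.** Give every term a private copy $y_e$ of its variables. The submodular function $\sum_eW_e(y_e)-\mu(x_t-x_s)$ is nonnegative whenever all the equations $x_u=y_{e,u}$ hold. Lemma 5.2 gives numbers $v_{e,u}$ such that, for all $x$ and $y$,

$$\sum_e\Big(W_e(y_e)-\sum_{u\in e}v_{e,u}y_{e,u}\Big)+\sum_u\rho_ux_u\ge0, \tag{5}$$

where $\rho_u=\sum_{e\ni u}v_{e,u}+\mu[u=s]-\mu[u=t]$, and $[\cdot]$ denotes the indicator.

Set all variables in (5) to zero except one $y_e$. This gives

$$\sum_{u\in e}v_{e,u}y_{e,u}\le W_e(y_e). \tag{6}$$

In particular, the all-ones $y_e$ gives $\sigma_e:=\sum_{u\in e}v_{e,u}\le0$. Setting all variables to zero except $x_u=1$ gives $\rho_u\ge0$. Since $\sum_u\rho_u=\sum_e\sigma_e$, every $\rho_u$ and every $\sigma_e$ is zero.

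**The flow.** Let term $e$ deliver the net amount $v_{e,u}$ to node $u$, as follows.

- On a terminal edge $e=(u\to w)$, put $v_{e,w}=-v_{e,u}$. By (6) this lies in $[0,\kappa]$.
- In the gadget of $c$, put $\max(v_{c,p},0)$ on $n_a\to p_a$ and $\max(-v_{c,p},0)$ on $p_a\to m_a$. The two totals agree because $\sigma_c=0$. Put that total on $m_a\to n_a$.
- On all other edges, put zero.

Then (2) and (3) hold, and flow is conserved at the auxiliary nodes. Since $V_{c,p,a}=v_{c,p}$ and $V_{c,p,b}=0$, the DFCs are exactly the inequalities (6). Finally, $\rho_p=0$ is conservation at $p_a$, and $\rho_t=0$ says that the value is $\mu$. For integral potentials, Lemma 5.2 supplies integral multipliers. ∎

## 6. Weak Persistence

This section is independent of Lemma 5.2 and Theorem 5.3. We first describe the output of AC.

Identify a labeling of a clique with its set of nodes $\{p_{x_p}:p\in c\}$. For $u=p_l$ write $\bar u=p_{\bar l}$. The residual graph of a flow [1, Algorithm 2] has the following arcs:

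- $s\to p_l$ and $p_{\bar l}\to t$, whenever $r_p(l)>0$;
- $u\to w$, for distinct pixel nodes of a clique, whenever every tight labeling of that clique containing $w$ also contains $u$.

AC also declares unions and intersections of tight node sets to be tight. This changes no arc, because both operations preserve the property "contains $u$ if it contains $w$". As in [1, Section 4], the edges $s\to m_l$ are not used. For normalized potentials their capacity is zero.

AC stops when $t$ is not reachable from $s$. Let $S$ be the set of reachable pixel nodes. The output is the labeling $x^*$ with $x^*_p=b$ exactly when $p_a\in S$.

As in QPBO [12], the residual graph is skew-symmetric. By contraposition, $u\to w$ is an arc exactly when $\bar w\to\bar u$ is. Likewise, $s\to u$ is an arc exactly when $\bar u\to t$ is. A path from $s$ to $\bar u$ therefore mirrors to a path from $u$ to $t$, so $S$ never contains both $u$ and $\bar u$. In particular $p_{x^*_p}\notin S$, and hence

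$$r_p(x^*_p)=0\qquad\text{for every }p. \tag{7}$$

Call a pixel *decided* if one of its nodes is in $S$. The output is *weakly persistent* if overwriting any labeling by $x^*$ on the decided pixels never increases $E$. This implies that some minimizer agrees with $x^*$ on the decided pixels.

We will also use the following fact. Conservation at the auxiliary nodes of a gadget gives $\sum_{p,l}V_{c,p,l}=f(s,m_a)+f(s,m_b)\ge0$. If $W_c$ is normalized, the slacks of its two uniform labelings thus have sum at most zero. So, for normalized $W_c$ and every flow,

$$R_c(a,\dots,a)=R_c(b,\dots,b)=0. \tag{8}$$

**Proposition 6.1.** *For every $M\ge2$ there is an instance with one clique of size 3 on which AC decides every pixel and returns energy $M$, while the unique minimizer has energy $1$. The output is therefore not weakly persistent.*

*Proof.* Take pixels $1,2,3$ with

$$D_1(b)=1,\qquad D_2(a)=D_3(a)=2,\qquad W(abb)=M,$$

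and all other values zero. Then $E(bbb)=1$, $E(abb)=M$, and every other labeling has energy at least $2$. The potential is already normalized, so the first step of AC does nothing.

At the zero flow, all labelings except $abb$ are tight. For distinct pixel nodes $u$ and $w$, at least two labelings contain $w$ and omit $u$, and one of them is tight. So there are no arcs between pixel nodes. Declaring further sets tight cannot create any.

AC therefore stops at once with $S=\{1_b,2_a,3_a\}$. It decides all three pixels and returns $abb$. ∎

A different augmentation rule would not help, because the zero flow is maximum. Write $V(x)=\sum_pV_{c,p,x_p}$. By (4), (1) and (8), every flow satisfies

$$|f|=V(abb)=V(aab)+V(aba)-V(aaa)\le0 .$$

The example also locates the gap in [1, Section 6]. That argument needs a submodular function on node sets which equals $W$ on labelings and equals the flow on all sets declared tight. But the pairwise intersections of the tight sets $aab$, $aba$ and $bbb$ are $\{1_a\}$, $\{3_b\}$ and $\{2_b\}$. Their union is the labeling $abb$, whose slack is $M$. So no such function exists.

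If the existence of a suitable submodular function is assumed, persistence has a short proof. It combines the autarky argument of [9, 11, 16] with the union of intersections used in [10].

**Theorem 6.2.** *Let $f$ be a flow whose residual graph has no path from $s$ to $t$. Suppose that, for each clique $c$, the slack $R_c$ extends to a nonnegative submodular function $g_c$ on all subsets of the pixel nodes of $c$. Then overwriting by $x^*$ on the decided pixels increases no $r_p$ and no $R_c$. Hence $x^*$ is weakly persistent.*

*Proof.* By (4) and (7), it suffices to treat $R_c$ for a clique with a decided pixel. Let $S_c$ and $T_c$ be its pixel nodes inside and outside $S$, and put $Z_c=\{\bar u:u\in S_c\}$. All three sets are nonempty. Overwriting sends a labeling $X$ of $c$ to $(X\cap T_c)\cup Z_c$.

For $u\in S_c$ and $w\in T_c$ there is no arc $u\to w$. So some tight labeling $X_{uw}$ contains $w$ and $\bar u$, and omits $u$ and $\bar w$. It follows that

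$$T_c=\bigcup_{w\in T_c}\bigcap_{u\in S_c}X_{uw},\qquad Z_c=\bigcup_{u\in S_c}\bigcap_{w\in T_c}X_{uw}.$$

If $g_c(Y)=0$, then submodularity and nonnegativity give $g_c(X\cap Y)\le g_c(X)$ and $g_c(X\cup Y)\le g_c(X)$ for every node set $X$. In particular, the zeros of $g_c$ are closed under union and intersection, so they include $T_c$ and $Z_c$. Therefore

$$g_c\big((X\cap T_c)\cup Z_c\big)\le g_c(X\cap T_c)\le g_c(X).\qquad∎$$

**Corollary 6.3.** *Let $f$ be a flow whose residual graph has no path from $s$ to $t$. Suppose each $W_c$ becomes submodular after the two labels are interchanged at some pixels of $c$, which may depend on $c$. Then $x^*$ is weakly persistent. This includes all pairwise potentials. If every $W_c$ is itself submodular and normalized, then $x^*$ is optimal.*

*Proof.* The slack $R_c$ differs from $W_c$ by unary functions. After renaming labels within $c$, we may therefore take $R_c$ to be submodular.

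For a node set $X$, let $\alpha(X)$ assign $a$ exactly to the pixels with $p_a\in X$. Let $\beta(X)$ assign $b$ exactly to the pixels with $p_b\in X$. The map $\alpha$ sends $\cap,\cup$ to $\wedge,\vee$, and $\beta$ sends them to $\vee,\wedge$. Both maps fix labelings. So the standard relaxation [11]

$$g_c(X)=\tfrac12\big(R_c(\alpha(X))+R_c(\beta(X))\big)$$

is a nonnegative submodular extension of $R_c$, and Theorem 6.2 applies. For a pairwise potential, submodularity is a single inequality, and interchanging the labels of one pixel reverses it.

For the last claim, note that $x^*$ is the overwrite of the all-$a$ labeling. Theorem 6.2 and (8) give $R_c(x^*_c)=0$ for every $c$. By (4) and (7), $E(x^*)=|f|\le\min E$. ∎

## 7. Conclusion

For normalized submodular potentials, max flow min cut in the gadget graph follows from one inequality, applied once for each incidence between a term and a variable. The labels produced by AC are weakly persistent for submodular and for pairwise potentials, and more generally under the hypothesis of Theorem 6.2. For arbitrary potentials, persistence fails already at clique size 3.

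## References

[1] C. Arora, S. Banerjee, P. Kalra, and S. N. Maheshwari. Fast approximate inference in higher order MRF-MAP labeling problems. In *CVPR*, 2014.

[2] C. Arora, S. Banerjee, P. Kalra, and S. N. Maheshwari. Generic Cuts: An efficient algorithm for optimal inference in higher order MRF-MAP. In *ECCV*, 2012.

[3] M. C. Cooper. Minimization of locally defined submodular functions by optimal soft arc consistency. *Constraints*, 2008.

[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[5] J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1977.

[6] A. Frank. An algorithm for submodular functions on graphs. *Annals of Discrete Mathematics*, 1982.

[7] P. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Mathematical Programming*, 1984.

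[8] S. Jegelka, F. Bach, and S. Sra. Reflection methods for user-friendly submodular optimization. In *NIPS*, 2013. arXiv:1311.4296.

[9] F. Kahl and P. Strandmark. Generalized roof duality for pseudo-boolean optimization. In *ICCV*, 2011.

[10] V. Kolmogorov. Minimizing a sum of submodular functions. *Discrete Applied Mathematics*, 2012. Propositions are numbered as in arXiv:1006.1990.

[11] V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, 2012. arXiv:1005.2305.

[12] V. Kolmogorov and C. Rother. Minimizing nonsubmodular functions with graph cuts: a review. *TPAMI*, 2007.

[13] N. Komodakis, N. Paragios, and G. Tziritas. MRF energy minimization and beyond via dual decomposition. *TPAMI*, 2011.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[15] L. Lovász. Submodular setfunctions on sigma-algebras, version 2. arXiv:2302.04704, 2023.

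[16] T. Windheuser, H. Ishikawa, and D. Cremers. Generalized roof duality for multi-label optimization: optimal lower bounds and persistency. In *ECCV*, 2012.
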